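# Optimal Average Dwell-Time for Sampled-Data Control of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least average dwell-time at which a switched linear plant can be exponentially stabilized by sampled-data feedback is characterized exactly. The plant has finitely many modes and no state resets, and the controller knows the active mode. The input passes through a zero-order hold, which may be refreshed at every switch and otherwise respects a minimal inter-sampling time. This time and the decay rate must be independent of the chatter bound. Subject to these rules, the controller may be any deterministic causal law, with arbitrary memory, clocks and triggering conditions. We show that static mode-dependent feedback, which arranges the closed loop as a cascade, works at every average dwell-time above the optimal value. That value is the infimum of the classical multiple Lyapunov function bound, applied to each stage of the cascade separately. We also obtain a separation principle for continuously measured outputs, and a local version of the state feedback result for continuously differentiable plants. In a three-dimensional example, continuous-time linear feedback handles every positive average dwell-time, while the sampled-data optimum is exactly $\ln 3$.

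**Keywords:** Switched systems, average dwell-time, cascade connection, converse Lyapunov theorem, sampled-data control, event-based control, output feedback

## 1. Introduction

A switched system consists of a family of subsystems and a signal that selects the active one. When the signal is external, stability is usually secured by limiting how often it switches. Hespanha and Morse (1999) introduced the average dwell-time for this purpose, together with a simple test. If each mode has a Lyapunov function decaying at rate $\alpha$, and these functions differ by at most a factor $\mu$, then every average dwell-time above $(\ln\mu)/\alpha$ gives stability. The test does not involve the chatter bound, which limits the size of a burst of switches. It underlies a large literature on feedback design and input-to-state stability (ISS); see Liberzon (2003) and Vu et al. (2007).

Zhang and Tanwani (2019) extended the test to two-stage cascades with nonlinear rates and applied it to observer-based control with event-based sampling. They use a static mode-dependent feedback of the state estimate and a zero-order hold refreshed at switches and at events. Their design is independent of the chatter bound, and their dwell-time condition is sufficient. This article asks what the best condition is, and whether a more elaborate controller could improve it. We answer both questions for linear plants, and locally for nonlinear plants under state feedback.

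Converse results are available in neighboring settings. For systems without inputs, Wirth (2005) treats dwell-time signals. Della Rossa and Tanwani (2024) show that multiple Lyapunov functions characterize a trajectory estimate which holds for all signals and depends explicitly on the number of switches. For control under arbitrary switching, there are necessary and sufficient conditions (Blanchini et al., 2007; Lee and Khargonekar, 2009) and a separation principle (Blanchini et al., 2009). In discrete time, Alves Lima et al. (2026) prove that memory does not help under arbitrary switching, by showing that a value function is a control-Lyapunov norm.

Under an average dwell-time constraint, that value function depends on how many switches are still available, so it produces a controller with a timer. Timer-dependent gains are indeed a standard way of improving dwell-time designs (Allerhand and Shaked, 2011). To our knowledge, it was not known whether static feedback is optimal under average dwell-time, or which Lyapunov condition is necessary for stabilizability.

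Our main result, Theorem 1, concerns linear plants without resets and all deterministic causal zero-order-hold controllers that know the mode. The hold may be refreshed at switches. The minimal inter-sampling time and the decay rate must not depend on the chatter bound. In this class, the optimal average dwell-time is

$$
\tau^*=\inf\ \max_{i}\ \frac{\ln\mu_i}{\alpha_i},
$$

where the infimum runs over cascade decompositions of the plant, with multiple control-Lyapunov norms on each stage $i$. For every $\tau>\tau^*$, a single static feedback works for all chatter bounds and gives ISS. If the open-loop matrices have no common nontrivial invariant subspace, the Hespanha–Morse design over all norms and homogeneous feedbacks is therefore lossless. In general, cascades are exactly what must be added to it.

The difficult part is necessity, where a switching signal must defeat an unknown controller. We put a price on each switch. If no Lyapunov norms exist at a given price, the signal can make the state grow by more than it pays, but it may exceed its switching budget. We keep it within the budget by raising the price with its debt. This idea comes from Blackwell (1956), from the hyperplane technique for finite mean-payoff games (Chatterjee and Velner, 2012), and from virtual queues (Neely, 2010). Two further facts make it work here. Under a zero-order hold, the states from which the controller wins span a subspace invariant under the *open-loop* matrices. Also, unless some such subspace is controllable in every mode, the signal can repay its debt while losing only a bounded factor in the state.

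Section 2 formulates the problem. Section 3 proves the main theorem and its local nonlinear version. Section 4 treats output feedback, Section 5 solves an example exactly, and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $DV(\xi;v)$ for the one-sided directional derivative of a convex function $V$. For a locally bounded signal $g$, let

$$
\|g\|_{\lambda,t}:=\sup_{0\le s\le t}e^{-\lambda(t-s)}|g(s)|.
$$

In proofs, $M$ denotes a constant that may change from line to line. We often use the fact that two seminorms with the same kernel on a finite-dimensional space are equivalent.

### 2.1. Switched Plants

Let $\mathcal P$ be a finite set with at least two elements, and consider

$$
\dot x=A_\sigma x+B_\sigma u+d,\qquad y=C_\sigma x+w, \tag{1}
$$

with $x\in\mathbb R^n$ and $x(0)=x_0$. The disturbances $d,w$ are measurable and locally bounded, and they are zero unless mentioned. A switching signal $\sigma:[0,\infty)\to\mathcal P$ is right-continuous and piecewise constant. Piecewise constant always means finitely many discontinuities on bounded intervals.

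Let $N_\sigma(s,t)$ be the number of switches in $(s,t]$. The class $\mathcal S(\tau,N_0)$, with average dwell-time $\tau>0$ and chatter bound $N_0\ge1$, is defined by

$$
N_\sigma(s,t)\le N_0+\frac{t-s}{\tau}\qquad\text{for all }t>s\ge0. \tag{2}
$$

A subspace $W$ is called *invariant* if $A_pW\subset W$ for every $p\in\mathcal P$. The matrices $A_p,B_p$ then induce a *quotient plant* on $\mathbb R^n/W$, with the same input $u$.

### 2.2. Sampled-Data Controllers

For $h>0$, let $\mathcal U_h$ be the set of right-continuous piecewise constant inputs on $[0,\infty)$ whose maximal intervals of constancy have length at least $h$.

**Definition 1.** An *$h$-controller* is a map $\sigma\mapsto u_\sigma$ with two properties:

- if $\sigma=\sigma'$ on $[0,t]$, then $u_\sigma=u_{\sigma'}$ on $[0,t]$;
- if $s$ is zero or a switching time, then until the next switch $u_\sigma(s+\cdot)$ agrees with an element of $\mathcal U_h$.

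The controller will be allowed to depend on $x_0$. Since $x$ is determined by $x_0$, $\sigma$ and $u$, the definition covers every deterministic state feedback that respects the hold, including dynamic, event-triggered and self-triggered laws. No continuity or gain bound is assumed. A controller given only on $\mathcal S(\tau,N_0)$ is extended by setting $u=0$ from the first switch that violates (2).

**Definition 2.** A pair $(\tau,\lambda)$ of positive numbers is *achievable* if there is $h>0$ with the following property. For every $N_0$ and $x_0$, some $h$-controller gives

$$
\sup_{t\ge0}e^{\lambda t}|x(t)|<\infty\qquad\text{for each }\sigma\in\mathcal S(\tau,N_0).
$$

Let $\tau^*\in[0,\infty]$ be the infimum of the $\tau$ for which $(\tau,\lambda)$ is achievable with some $\lambda>0$.

Only $h$ and $\lambda$ are required to be uniform in $N_0$. The controller may change with $N_0$, and the supremum need not be uniform in $\sigma$.

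**Problem 1.** Characterize $\tau^*$ by Lyapunov inequalities, and find controllers that work for every $\tau>\tau^*$.

## 3. Stabilization by Cascade Feedback

### 3.1. Individual Lyapunov Functions

Let $\{0\}=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_r=\mathbb R^n$ be invariant subspaces. Choose orthonormal coordinates $x=(x_1,\dots,x_r)$, with $x_i\in\mathbb R^{n_i}$, in which $W_i=\{x: x_j=0\text{ for }j>i\}$. Then $A_p$ is block upper triangular, with blocks $A_p^{ij}$. Let $B_p^i$ be the block rows of $B_p$, and set

$$
U_{i,p}:=\{u: B_pu\in W_i\}.
$$

These are the inputs that do not act on $x_{i+1},\dots,x_r$.

**Definition 3.** A *cascade certificate* is such a chain together with a *stage* for each $i$. Stage $i$ consists of constants $\alpha_i>0$ and $\mu_i\ge1$, norms $V_{i,p}$ on $\mathbb R^{n_i}$, and globally Lipschitz maps $k_{i,p}:\mathbb R^{n_i}\to U_{i,p}$, positively homogeneous of degree one. For all $\xi,p,q$, they satisfy

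**(L1)** $\;DV_{i,p}\big(\xi;A_p^{ii}\xi+B_p^ik_{i,p}(\xi)\big)\le-\alpha_iV_{i,p}(\xi)$,

**(L2)** $\;V_{i,q}(\xi)\le\mu_iV_{i,p}(\xi)$.

The *margin* of the certificate at $\tau$ is $\min_i\big(\alpha_i-(\ln\mu_i)/\tau\big)$.

Given a certificate and a continuous estimate $z$ of $x$, we apply the static law

$$
u(t)=\sum_{i=1}^r k_{i,\sigma(t_l)}\big(z_i(t_l)\big),\qquad t\in[t_l,t_{l+1}). \tag{3}
$$

Here $t_0=0$, and $t_{l+1}$ is the earlier of the next switching time and the first $t\ge t_l+h$ at which

$$
|z_i(t)-z_i(t_l)|\ge\theta|z_i(t)|\quad\text{for some }i. \tag{4}
$$

This is the relative trigger of Tabuada (2007), applied stage by stage with a waiting time. All results also hold for the time-triggered rule, in which the second candidate for $t_{l+1}$ is simply $t_l+h$.

**Theorem 1.** *Consider the plant (1), and let $\tau,\lambda>0$.*

*(i) If $(\tau,\lambda)$ is achievable, then for every $\lambda'\in(0,\lambda)$ there is a cascade certificate with margin greater than $\lambda'$ at $\tau$.*

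*(ii) If a cascade certificate has margin greater than $\lambda$ at $\tau$, then there are $h,\theta>0$ with the following property. For every $N_0$ there is $M$ such that the controller (3)–(4), with $z=x$, gives*

$$
|x(t)|+|u(t)|\le M\big(e^{-\lambda t}|x_0|+\|d\|_{\lambda,t}\big) \tag{5}
$$

*for all $t$, $x_0$, $d$ and $\sigma\in\mathcal S(\tau,N_0)$. In particular, $(\tau,\lambda)$ is achievable.*

*Consequently,*

$$
\tau^*=\inf_{\text{cascade certificates}}\ \max_{1\le i\le r}\frac{\ln\mu_i}{\alpha_i}. \tag{6}
$$

**Remark 1.** The ratio in (6) equals $\int_s^{\mu_is}d\rho/(\alpha_i\rho)$, which is the bound of Zhang and Tanwani (2019) for linear rates. They merge the stages into one function per mode before applying the bound. Section 5 shows that merging the stages into one norm per mode can turn a zero threshold into a positive one.

### 3.2. Stability of the Sampled Cascade

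The following proposition contains Theorem 1(ii), as the case $e=0$.

**Proposition 1.** *Let a certificate have margin greater than $\lambda>0$ at $\tau$. There are $h,\theta>0$ such that, for every $N_0$, the controller (3)–(4) with $z=x+e$ gives*

$$
|x(t)|+|u(t)|\le M\omega(t),\qquad \omega(t):=e^{-\lambda t}|x_0|+\|d\|_{\lambda,t}+\|e\|_{\lambda,t}.
$$

*The constant $M$ is independent of $t$, $x_0$, $d$, the continuous error $e$, and $\sigma\in\mathcal S(\tau,N_0)$.*

*Proof.* Note that $e^{\lambda t}\omega(t)$ is nondecreasing. On $[t_l,t_{l+1})$, put $p=\sigma(t_l)$ and $\epsilon_i(t)=z_i(t_l)-x_i(t)$. Since $B_p^ik_{j,p}=0$ for $j<i$, sampling preserves the cascade:

$$
\dot x_i=A_p^{ii}x_i+B_p^ik_{i,p}(x_i+\epsilon_i)+g_i,\qquad
g_i=d_i+\sum_{j>i}\big(A_p^{ij}x_j+B_p^ik_{j,p}(x_j+\epsilon_j)\big).
$$

Let $L>0$ bound $\|A_p^{ii}\|+\operatorname{Lip}(B_p^ik_{i,p})$ for all $i,p$. For $\theta\le1/2$ to be fixed below, choose $h$ with $e^{Lh}-1\le\theta$.

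We prove $|x_i|+|\epsilon_i|\le M\omega$ by downward induction on $i$. The induction hypothesis, which is empty for $i=r$, gives $|g_i|\le M\omega$.

If $t-t_l\le h$, Gronwall's inequality gives

$$
|x_i(t)-x_i(t_l)|\le\theta|x_i(t_l)|+M\omega(t),
$$

so the left-hand side is also at most $2\theta|x_i(t)|+M\omega(t)$. If $t-t_l>h$, then (4) fails at $t$, and $|\epsilon_i(t)|\le\theta|x_i(t)|+2|e(t)|$. In both cases,

$$
|\epsilon_i(t)|\le2\theta|x_i(t)|+M\omega(t). \tag{7}
$$

Let $v(t)=V_{i,\sigma(t)}(x_i(t))$. By (L1), (7) and the inequality $DV(\xi;f+g)\le DV(\xi;f)+V(g)$ for norms,

$$
\dot v\le-(\alpha_i-c\theta)v+M\omega\quad\text{almost everywhere},
$$

where $c$ depends only on the plant and the certificate. Fix $\theta$ so that $\gamma_i:=\alpha_i-c\theta-(\ln\mu_i)/\tau>\lambda$ for all $i$. This choice does not involve $N_0$. By (L2) and (2),

$$
v(t)\le\mu_i^{N_0}\Big(e^{-\gamma_it}v(0)+M\int_0^te^{-\gamma_i(t-s)}\omega(s)\,ds\Big)\le M\omega(t).
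$$

Together with (7), this completes the induction. The bound on $u$ follows from (3). ∎

### 3.3. Construction of a Stage

We give two ways of finding the first stage of a certificate. A *stage on $W$* means data satisfying (L1) and (L2) for $i=1$, with $W_1=W$.

**Definition 4.** Let $\alpha\ge0$ and $\mu\ge1$. An *$(\alpha,\mu)$-family* is a collection of nonempty bounded sets $S_p=-S_p\subset\mathbb R^n$ such that:

- $S_p\subset\mu S_q$ whenever $p\ne q$;
- from each point of $S_p$, some piecewise constant input gives a solution of mode $p$ with $e^{\alpha t}x(t)\in S_p$ for all $t\ge0$, and $|B_pu|$ is bounded uniformly over these inputs.

The family is *nontrivial* if the sets $S_p$ differ from $\{0\}$.

**Proposition 2.** *Given a nontrivial $(\alpha,\mu)$-family with $\alpha>0$, the common span $W$ of the sets $S_p$ is invariant. For every $\alpha'\in(0,\alpha)$, there is a stage on $W$ with constants $(\alpha',\mu)$.*

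*Proof.* Fix $p$, and let $I$ be the largest $A_p$-invariant subspace of $W$. Take $\xi\in S_p$ and the corresponding solution, which stays in $W$. While $u$ is constant,

$$
e^{A_ps}\dot x(t)=\dot x(t+s)\in W.
$$

By analyticity, this holds for all $s$, so $\dot x(t)\in I$. Since $x(t)\to0$, we obtain $\xi=-\int_0^\infty\dot x\,dt\in I$. Hence $W=I$, and $B_pu=\dot x-A_px$ lies in $W$.

Let $V_p$ be the norm on $W$ whose unit ball is the closed convex hull of $S_p$. Then (L2) holds. If $\bar u$ is the mean of $u$ over $[0,\delta]$, then

$$
x(\delta)=\xi+\delta(A_p\xi+B_p\bar u)+O(\delta^2)
$$

uniformly in $\xi\in S_p$, and $V_p(x(\delta))\le e^{-\alpha\delta}$. Take $\alpha''\in(\alpha',\alpha)$. For small $\delta>0$, it follows that

$$
\inf_{u:\,B_pu\in W}V_p\big(\xi+\delta(A_p\xi+B_pu)\big)\le(1-\alpha''\delta)V_p(\xi),\qquad\xi\in W. \tag{8}
$$

Indeed, the left-hand side is a seminorm in $\xi$ and is at most $1-\alpha''\delta$ on $S_p$, hence on the whole unit ball.

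For each $\xi$ on the Euclidean unit sphere of $W$, choose $u$ with $B_pu\in W$ and

$$
V_p\big(\xi+\delta(A_p\xi+B_pu)\big)<(1-\alpha'\delta)V_p(\xi).
$$

The same $u$ works near $\xi$, and the inequality is convex in $u$. A finite Lipschitz partition of unity therefore gives a Lipschitz selection on the sphere. Its positively homogeneous extension $k_p$ is globally Lipschitz. Finally, $DV_p(\xi;f)\le(V_p(\xi+\delta f)-V_p(\xi))/\delta$ by convexity, which gives (L1). ∎

Call an invariant subspace $W$ *controllable* if $\sum_{j\ge0}A_p^j(\operatorname{im}B_p\cap W)=W$ for every $p$. The next fact is a Lyapunov form of the overshoot estimates in Cheng et al. (2005).

**Proposition 3.** *A nonzero controllable invariant subspace carries, for every large $\alpha$, a stage with linear feedbacks and constants $(\alpha,\mu)$, where $\ln\mu=O(\ln\alpha)$.*

*Proof.* Work in coordinates on $W$, and let the columns of $G_p$ span $\operatorname{im}B_p\cap W$. For large $\alpha$, the equation

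$$
(A_p+\alpha I)Q_p+Q_p(A_p+\alpha I)^\top=G_pG_p^\top
$$

has a unique solution, which is positive definite by controllability. Choose a linear $k_p$ with $B_pk_p(\xi)=-\frac12G_pG_p^\top Q_p^{-1}\xi$. Then $V_p(\xi)=(\xi^\top Q_p^{-1}\xi)^{1/2}$ satisfies (L1) with equality. The entries of $Q_p$ and $Q_p^{-1}$ are rational functions of $\alpha$, so $\mu$ can be bounded by a power of $\alpha$. ∎

### 3.4. Construction of a Destabilizing Signal

Fix $h,\tau>0$ and $\lambda\ge0$. In this subsection we assume that the two constructions above are unavailable:

**(A1)** For no $a\ge0$ is there a nontrivial $(\lambda+a,e^{a\tau})$-family.

**(A2)** There is no nonzero controllable invariant subspace.

A *history* is a switching signal on $[0,s)$. For a given controller and $x_0$, it determines $x(s)$. A *block* is an extension of the history to $[0,s')$, with $s'>s$, that has a switch at $s$. Here we count time $0$ as a switch.

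For a block, let $\Delta t=s'-s$, let $\Delta N$ be the number of switches in $[s,s')$, and put

$$
\Delta c:=\Delta t-\tau\Delta N,\qquad \Delta\ell:=\lambda\Delta t+\ln\frac{|x(s')|}{|x(s)|}.
$$

Thus $\Delta c$ is the gain in switching budget and $\Delta\ell$ is the weighted growth of the state. The parameter $a$ will be the price at which one is exchanged for the other.

We use two closure properties of $h$-controllers. A scalar multiple of an $h$-controller is an $h$-controller. So is its continuation after a history and a switch, on the signals starting in the new mode.

**Proposition 4.** *Assume (A1), and let $\bar a>0$. There is $T$ such that, for every $a\in[0,\bar a]$, every $h$-controller and every history with $x(s)\ne0$, some block satisfies*

$$
\Delta t+\Delta N\le T,\qquad \Delta\ell+a\Delta c\ge2. \tag{9}
$$

*Proof.* First fix $a$, and put $\alpha=\lambda+a$ and $\mu=e^{a\tau}$. For $T\in\mathbb N$, let $G_{p,T}$ be the set of initial states for which some $h$-controller ensures

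$$
e^{\alpha t}\mu^{-N_\sigma(0,t)}|x(t)|\le1\quad\text{whenever }\sigma(0)=p\text{ and }t+N_\sigma(0,t)\le T.
$$

These sets are symmetric, contain $0$, lie in the unit ball, and decrease with $T$. Let $G_p=\bigcap_T\overline{G_{p,T}}$.

*Step 1: limiting trajectories.* Let $\xi\in G_p$, and choose $\xi_T\in G_{p,T}$ converging to $\xi$. Let $u_T\in\mathcal U_h$ be the response of the corresponding controller to the constant signal $p$, and let $x_T$ be the solution. Then $e^{\alpha t}|x_T(t)|\le1$ on $[0,T]$.

Every $t$ lies in an interval of length $h$ on which $u_T$ is constant. Integrating (1) over that interval gives

$$
|B_pu_T(t)|\le Me^{-\alpha t}\qquad\text{for }t\le T-h,
$$

with $M$ independent of $\xi$ and $T$. Project $u_T$ onto $(\ker B_p)^\perp$, which does not change $x_T$. Along a subsequence, the discontinuity times and the values of the projected inputs converge. We obtain a limit $u\in\mathcal U_h$, whose solution $x$ starts at $\xi$ and is the locally uniform limit of $x_T$.

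Now consider the continuation of the controller of $\xi_T$ after a switch to $q\ne p$ at time $t>0$. Multiplied by $e^{\alpha t}/\mu$, it shows that

$$
\mu^{-1}e^{\alpha t}x_T(t)\in G_{q,T'}\qquad\text{whenever }T'\le T-t-1.
$$

Let $T\to\infty$ and then $T'\to\infty$. We get

$$
e^{\alpha t}x(t)\in\mu G_q\quad(q\ne p),\qquad |B_pu(t)|\le Me^{-\alpha t} \tag{10}
$$

for all $t>0$, and also for $t=0$ by right-continuity.

*Step 2: the sets $G_p$ are trivial.* Let $S_p$ consist of all points $\pm e^{\alpha t}x(t)$, for $t\ge0$, on the solutions from Step 1. By (10),

$$
G_p\subset S_p\subset\mu G_q\subset\mu S_q\qquad(q\ne p).
$$

From the point $\pm e^{\alpha t}x(t)$, the input $\pm e^{\alpha t}u(t+\cdot)$ has the properties required in Definition 4. So $(S_p)$ is an $(\alpha,\mu)$-family, and (A1) gives $G_p=\{0\}$.

*Step 3: the block.* Put $\eta=e^{-3}/\mu$. The compact sets $\overline{G_{p,T}}$ decrease to $\{0\}$, so for some $T$ none of them contains a point of norm $\eta$.

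Given the history, switch to any different mode $p$ and scale the continuation of the controller by $\eta/|x(s)|$. The scaled initial state is not in $G_{p,T}$. Hence some signal, with $N$ further switches up to a time $t>0$, satisfies $t+N\le T$ and

$$
e^{\alpha t}\mu^{-N}|x(s+t)|>e^3\mu\,|x(s)|.
$$

The resulting block has $\Delta N\le N+1$. Therefore $\Delta t+\Delta N\le T+1$ and $\Delta\ell+a\Delta c\ge3$.

Since $|\Delta c|\le(T+1)\max\{1,\tau\}$, the same blocks satisfy the second inequality in (9) for all prices in a fixed neighborhood of $a$. Compactness of $[0,\bar a]$ gives a uniform $T$. ∎

The growth in Proposition 4 cannot by itself keep the signal within its budget, because a controller could let the state grow and then cancel it while the signal waits. The next proposition excludes this. Its subspace recursion is in the spirit of geometric control; see Picchiotti et al. (2026) for a geometric treatment of fixed-time stabilization in discrete time.

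**Proposition 5.** *Assume (A2). There are $T,L>0$ such that, for every $h$-controller and every history with $x(s)\ne0$, some block satisfies*

$$
\Delta t+\Delta N\le T,\qquad\Delta c\ge1,\qquad\Delta\ell\ge-L.
$$

*Proof.* For a subspace $K$, let $I_p(K)$ be its largest $A_p$-invariant subspace, and put

$$
R_p(K):=\sum_{j\ge0}A_p^j\big(\operatorname{im}B_p\cap I_p(K)\big)\subset I_p(K)\subset K.
$$

Define $K_0=\mathbb R^n$ and $K_{j+1}=\bigcap_pR_p(K_j)$. If $K_{j+1}=K_j$, then $K_j$ is invariant and controllable, hence zero by (A2). Thus $K_n=\{0\}$. Fix $T_0=1+(2n+1)\tau$.

*Step 1: an estimate in one mode.* We claim that every solution of mode $p$ with $u\in\mathcal U_h$ satisfies

$$
\operatorname{dist}\big(x(0),R_p(K)\big)\le M\varepsilon,\qquad
\varepsilon:=|x(T_0)|+\max_{0\le t\le T_0+h}\operatorname{dist}(x(t),K), \tag{11}
$$

where $M$ does not depend on the solution.

Write $I=I_p(K)$. The seminorm

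$$
v\mapsto\max_{0\le s\le h}\operatorname{dist}\Big(\int_0^se^{A_p\rho}v\,d\rho,\;K\Big)
$$

has kernel $I$. If a maximal interval of constancy of $u$ starts at $t'\le T_0$, then

$$
x(t'+s)-x(t')=\int_0^se^{A_p\rho}\dot x(t')\,d\rho\qquad\text{for }0\le s\le h,
$$

where $\dot x$ is the right derivative. Hence $\operatorname{dist}(\dot x(t'),I)\le M\varepsilon$. On that interval $\dot x(t)=e^{A_p(t-t')}\dot x(t')$, so the same bound, with a larger $M$, holds throughout $[0,T_0]$.

Integrating backward from $T_0$ gives $\operatorname{dist}(x(t),I)\le M\varepsilon$. Consequently $B_pu=\dot x-A_px$ is within $M\varepsilon$ of $I$. It belongs to $\operatorname{im}B_p$, so it is also within $M\varepsilon$ of $\operatorname{im}B_p\cap I\subset R_p(K)$. Since $R_p(K)$ is $A_p$-invariant, (11) follows from

$$
x(0)=e^{-A_pT_0}x(T_0)-\int_0^{T_0}e^{-A_pt}B_pu(t)\,dt.
$$

*Step 2: induction.* We show that for $j=0,\dots,n$ there is $\delta_j>0$ such that, after any history, some block satisfies

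$$
\Delta N\le2j+1,\qquad T_0\le\Delta t\le T_0+j(T_0+h+1),\qquad |x(s')|\ge\delta_j\operatorname{dist}(x(s),K_j).
$$

If the distance is zero, and in particular if $j=0$, switch once and wait for time $T_0$.

For the step from $j$ to $j+1$, let $D=\operatorname{dist}(x(s),K_{j+1})>0$. By equivalence of seminorms, some $p$ satisfies $\operatorname{dist}(x(s),R_p(K_j))\ge2cD$, where $c>0$ depends only on the plant.

Switch to $p$. If $p$ is already the current mode, first visit another mode for a time, at most one, so short that this distance remains at least $cD$. If $p$ is now kept forever, the controller applies an input in $\mathcal U_h$. By (11), one of the following holds, with a uniform $c'>0$.

- At time $T_0$ after entering $p$, the state has norm at least $c'D$. End the block there.
- At some time in $(0,T_0+h]$ after entering $p$, the distance to $K_j$ is at least $c'D$. Append at that time the block given by the induction hypothesis.

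This proves the claim with $\delta_{j+1}=c'\min\{1,\delta_j\}$. For $j=n$, we obtain $\Delta c\ge T_0-(2n+1)\tau=1$ and $\Delta\ell\ge\ln\delta_n$. ∎

We now join the two kinds of blocks into one admissible signal.

**Proposition 6.** *Assume (A1) and (A2). There are $N_0$ and $T$ with the following property. For every $h$-controller and every $x_0\ne0$, there are $\sigma\in\mathcal S(\tau,N_0)$ and times $s_j\le jT$ such that*

$$
e^{\lambda s_j}|x(s_j)|\ge e^j|x_0|\qquad\text{for all }j\in\mathbb N.
$$

*Proof.* Take $L$ from Proposition 5 and put $\bar a=L+2$. Let $T$ be valid in both Propositions 4 and 5. Every block we use then has $|\Delta c|\le D:=T\max\{1,\tau\}$. Define

$$
a(b):=\min\Big\{\bar a,\ \frac{2\max\{b,0\}}{D^2}\Big\},\qquad\Phi(b):=\int_0^ba(\rho)\,d\rho.
$$

Start at $s_0=0$ with debt $b_0=0$. At $s_j$, append a block from Proposition 4 with price $a(b_j)$ if $a(b_j)<\bar a$, and a block from Proposition 5 otherwise. Let $s_{j+1}$ be its end, and set

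$$
b_{j+1}=\max\{0,b_j-\Delta c\}.
$$

In both cases, $\Delta\ell+a(b_j)\Delta c\ge2$.

The function $\Phi$ vanishes on the negative axis, and its derivative is Lipschitz with constant $2/D^2$. Hence

$$
\Phi(b_{j+1})=\Phi(b_j-\Delta c)\le\Phi(b_j)-a(b_j)\Delta c+1.
$$

It follows that $\Delta\ell\ge1+\Phi(b_{j+1})-\Phi(b_j)$. Summing, and using $\Phi\ge0=\Phi(b_0)$, gives the stated growth.

It remains to check (2). The debt increases by at most $D$ in one block, and it does not increase when $a(b_j)=\bar a$. Therefore $b_j\le\bar b:=\bar aD^2/2+D$. Since $-\Delta c\le b_{j+1}-b_j$, any sequence of consecutive blocks satisfies

$$
\tau\sum\Delta N-\sum\Delta t\le\bar b.
$$

Each block contains a switch, so $s_j\to\infty$, and the signal is defined on $[0,\infty)$. An interval meets at most two blocks that it does not contain, and each has at most $T$ switches. Thus (2) holds with $N_0=\bar b/\tau+2T$. ∎

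### 3.5. Proof of the Main Result

*Proof of Theorem 1.* Part (ii) follows from Proposition 1.

For (i), fix $0<\lambda'<\lambda$ and start with $W_0=\{0\}$. Suppose that the quotient plant on $\mathbb R^n/W_{i-1}$ violates (A1) or (A2). Then it has a nonzero invariant subspace carrying a stage with

$$
\alpha_i-(\ln\mu_i)/\tau>\lambda'.
$$

If (A1) fails at $a$, this follows from Proposition 2, with $\mu_i=e^{a\tau}$ and $\alpha_i\in(\lambda'+a,\lambda+a)$. If (A2) fails, it follows from Proposition 3.

Let $W_i$ be the preimage of this subspace in $\mathbb R^n$. It is invariant, and the inputs used by the stage belong to $U_{i,p}$. After at most $n$ steps we reach the following alternative:

> $(*)$ Either there is a certificate with margin greater than $\lambda'$ at $\tau$, or there is an invariant $W\ne\mathbb R^n$ whose quotient plant satisfies (A1) and (A2).

In the second case, apply Proposition 6 to the quotient plant, with any $x_0\notin W$. For every $h$, it gives an $N_0$ such that no $h$-controller keeps $e^{\lambda t}|x(t)|$ bounded for every $\sigma\in\mathcal S(\tau,N_0)$. So $(\tau,\lambda)$ is not achievable, which proves (i).

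Finally, a certificate has positive margin at $\tau$ exactly when $\max_i(\ln\mu_i)/\alpha_i<\tau$. This gives (6). ∎

**Remark 2.** If the only invariant subspaces are $\{0\}$ and $\mathbb R^n$, then $r=1$, and (6) is the Hespanha–Morse bound optimized over norms and feedbacks.

### 3.6. Nonlinear Plants

Consider $\dot x=f_\sigma(x,u)$, where each $f_p$ is continuously differentiable and $f_p(0,0)=0$. Let $(A_p,B_p)$ be its linearization at the origin.

Call $(\tau,\lambda)$ *locally achievable* if there is $h>0$ such that, for every $N_0$, there are $\rho,M_0>0$ with the following property. For each $|x_0|\le\rho$, some $h$-controller gives

$$
|x(t)|+|u(t)|\le M_0e^{-\lambda t}|x_0|\qquad\text{for all }t\ge0,\ \sigma\in\mathcal S(\tau,N_0).
$$

**Corollary 1.** *The infimum of the $\tau$ that are locally achievable with some $\lambda>0$ equals the value (6) for the linearization. Every larger $\tau$ is locally achieved by a controller (3)–(4) with $z=x$.*

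*Proof.* Given a certificate with margin greater than $\lambda$, apply (5) with $d=f_\sigma(x,u)-A_\sigma x-B_\sigma u$. Near the origin, $|d|\le(|x|+|u|)/(2M)$. Also, $|u(t)|$ is bounded by a multiple of $\sup_{s\le t}|x(s)|$. As long as $x$ stays in a small ball, (5) therefore gives $|x(t)|+|u(t)|\le2Me^{-\lambda t}|x_0|$. For small $x_0$, the state never leaves that ball.

Conversely, let $(\tau,\lambda)$ be locally achievable, and suppose that no certificate has margin greater than $\lambda/2$. Take $W$ from $(*)$, and take $N_0,T$ from Proposition 6 for its quotient plant. Let $\rho,M_0$ correspond to this $N_0$, and choose $j$ with $e^j>M_0+1$.

For small nonzero $x_0\perp W$, apply the controller $\sigma\mapsto u_\sigma$ of the nonlinear plant to the linearization. For some $\sigma\in\mathcal S(\tau,N_0)$ and $s_j\le jT$, the linear solution has norm at least $e^{j-\lambda s_j}|x_0|$ at time $s_j$. The nonlinear solution satisfies the linear equation with a disturbance of size $o(|x_0|)$. So the two solutions differ by $o(|x_0|)$ on $[0,jT]$, uniformly in $\sigma$. As $x_0\to0$, this contradicts the bound with $M_0$. ∎

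## 4. Output Feedback Stabilization with Sampling

### 4.1. Problem Setup

We return to the linear plant (1) and suppose that the controller sees only $\sigma$ and $y$. The output is measured continuously and the input is sampled as before. This models an observer located at the sensor.

Call a solution of $\dot x=A_\sigma x$ *silent* if $C_\sigma x\equiv0$. We say that $(\tau,\lambda)$ is *achievable by output feedback* if the controllers in Definition 2 can be chosen with the following property. For each $N_0$ and $\sigma\in\mathcal S(\tau,N_0)$, two initial states receive the same input whenever their difference starts a silent solution. Every deterministic law based on $\sigma$ and $y$ has this property. Let $\tau^*_{\rm out}$ be the corresponding infimum.

The relevant detectability condition, for a pair $(\tau,\lambda_o)$, is

**(D1)** For every $N_0$ and every $\sigma\in\mathcal S(\tau,N_0)$, each silent solution satisfies $\sup_te^{\lambda_ot}|x(t)|<\infty$.

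Let $\tau_o$ be the infimum of the $\tau>0$ for which (D1) holds with some $\lambda_o>0$. For instance, $\tau_o=0$ if every pair $(C_p,A_p)$ is observable.

As the observer, we use the Kalman–Bucy filter with a discount rate $\kappa$:

$$
\begin{aligned}
\dot z&=A_\sigma z+B_\sigma u+PC_\sigma^\top(y-C_\sigma z), & z(0)&=0,\\
\dot P&=(A_\sigma+\kappa I)P+P(A_\sigma+\kappa I)^\top+I-PC_\sigma^\top C_\sigma P, & P(0)&=I.
\end{aligned} \tag{12}
$$

### 4.2. Stability Analysis

**Theorem 2.** *For the plant (1) with continuously measured output,*

$$
\tau^*_{\rm out}=\max\{\tau^*,\tau_o\}.
$$

*More precisely, let a certificate have margin greater than $\lambda>0$ at $\tau$, and let (D1) hold for $(\tau,\lambda_o)$, with $\lambda<\kappa<\lambda_o$. Take $h,\theta$ from Proposition 1. For every $N_0$ there is $M$ such that the controller (3), (4), (12) gives*

$$
|x(t)|+|z(t)|+|u(t)|\le M\big(e^{-\lambda t}|x_0|+\|d\|_{\lambda,t}+\|w\|_{\lambda,t}\big) \tag{13}
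$$

*for all $t$, $x_0$, $d$, $w$ and $\sigma\in\mathcal S(\tau,N_0)$.*

*Proof.* Suppose that $(\tau,\lambda)$ is achievable by output feedback. Then it is achievable. If $x_0$ starts a silent solution, the states $x_0$ and $0$ receive the same input. The silent solution is the difference of their trajectories, so it is $O(e^{-\lambda t})$. Hence $\tau^*_{\rm out}\ge\max\{\tau^*,\tau_o\}$. The reverse inequality follows from Theorem 1 and (13), which we now prove. Fix $N_0$.

*Step 1: uniform detectability.* For $\sigma\in\mathcal S(\tau,N_0)$ and $\dot\xi=(A_\sigma+\kappa I)\xi+g$, we claim that

$$
|\xi(t)|\le M\big(|\xi(0)|+\|g\|_{L^2(0,t)}+\|C_\sigma\xi\|_{L^2(0,t)}\big). \tag{14}
$$

First let $g=0$. There is $T$ such that every solution satisfies, at some $t\in[1,T]$,

$$
|\xi(t)|\le\tfrac12|\xi(0)|+T\|C_\sigma\xi\|_{L^2(0,t)}. \tag{15}
$$

Otherwise, take counterexamples $(\sigma_T,\xi_T)$ with $|\xi_T(0)|=1$ and $T\to\infty$. Along a subsequence, the initial states, the switching times and the successive modes converge. Switches may merge in the limit, but none is created. So $\sigma_T$ converges almost everywhere to some $\sigma\in\mathcal S(\tau,N_0)$, and $\xi_T$ converges locally uniformly to a solution $\xi$ for this signal. The failure of (15) gives $C_\sigma\xi\equiv0$ and $|\xi(t)|\ge1/2$ for $t\ge1$. Then $e^{-\kappa t}\xi(t)$ is a silent solution violating (D1).

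For general $g$, variation of constants adds a term $M\|g\|_{L^2(0,t)}$ to (15). The class $\mathcal S(\tau,N_0)$ is shift-invariant, so we can iterate this inequality over consecutive intervals with lengths in $[1,T]$. Summing the geometric series, and applying variation of constants on the last incomplete interval, gives (14).

*Step 2: the estimation error.* We use the least-squares characterization of the Kalman–Bucy filter (Willems, 2004), applied to the signals multiplied by $e^{\kappa s}$. It states that $z(t)=\hat x(t)$, where $(\hat x,\hat d)$ minimizes

$$
J=|\hat x(0)|^2+\int_0^te^{2\kappa s}\big(|\hat d|^2+|y-C_\sigma\hat x|^2\big)\,ds
$$

subject to $\dot{\hat x}=A_\sigma\hat x+B_\sigma u+\hat d$. As usual in full-information estimation, we compare the minimizer with the true trajectory, whose cost is

$$
J_0=|x_0|^2+\int_0^te^{2\kappa s}\big(|d|^2+|w|^2\big)\,ds.
$$

Put $\xi(s)=e^{\kappa s}(\hat x-x)(s)$ and $g(s)=e^{\kappa s}(\hat d-d)(s)$. Both trajectories cost at most $J_0$, so

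$$
|\xi(0)|^2+\|g\|_{L^2(0,t)}^2+\|C_\sigma\xi\|_{L^2(0,t)}^2\le4J_0.
$$

By (14), $|z(t)-x(t)|^2\le Me^{-2\kappa t}J_0$. Since $\kappa>\lambda$, this yields

$$
\|z-x\|_{\lambda,t}\le M\big(e^{-\lambda t}|x_0|+\|d\|_{\lambda,t}+\|w\|_{\lambda,t}\big).
$$

Proposition 1 with $e=z-x$ now gives (13). ∎

## 5. Example

For a parameter $c\in\mathbb R$, consider the following plant, with scalar coordinates and a scalar input:

$$
p=1:\ \begin{cases}\dot x_1=2x_1+x_2\\ \dot x_2=cx_3+u\\ \dot x_3=-x_3\end{cases}
\qquad\qquad
p=2:\ \begin{cases}\dot x_1=u\\ \dot x_2=x_1+2x_2\\ \dot x_3=x_2-x_3.\end{cases} \tag{16}
$$

**Proposition 7.** *The plant (16) has the following properties.*

*(a) For every $c$ and $\tau>0$, one continuous-time feedback $u=K_\sigma x$ gives exponential stability, with rate $1/2$, on every class $\mathcal S(\tau,N_0)$.*

*(b) If $c=0$, then $\tau^*=0$, but every certificate with $r=1$ has $(\ln\mu)/\alpha\ge\ln3$.*

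*(c) If $c\ne0$, then $\tau^*=\ln3$. Moreover, for $\tau<\ln3$ and any $h>0$, there is $N_0$ such that every $h$-controller, from every $x_0\ne0$, has an unbounded trajectory for some $\sigma\in\mathcal S(\tau,N_0)$.*

*Proof. Step 1: the cascade.* For $c=0$, the $x_3$-axis is invariant and carries a stage with $\alpha=\mu=1$ and zero feedback. The quotient plant is controllable in both modes. Proposition 3 gives it a linear stage with $\alpha-(\ln\mu)/\tau\ge1$, for any prescribed $\tau$. Hence $\tau^*=0$.

Without sampling, this feedback makes $(x_1,x_2)$ decay at rate $1$, and therefore $x_3$ at rate $1/2$. Adding $-cx_3$ to the input in mode 1 produces the same closed loop for any $c$. This proves (a).

*Step 2: a lower bound.* Let $S_1,S_2$ be an $(\alpha,\mu)$-family, or the unit balls of a certificate with $r=1$. In either case, each point of $S_p$ starts a solution of mode $p$ with $e^{\alpha t}x(t)\in S_p$. Put $m_p=\sup\{|\xi_p|:\xi\in S_p\}$.

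Along such a solution of mode 1, $x_1$ is bounded and $|x_2(t)|\le\mu m_2e^{-\alpha t}$. Hence

$$
|x_1(0)|=\Big|\int_0^\infty e^{-2t}x_2(t)\,dt\Big|\le\frac{\mu m_2}{2+\alpha}.
$$

Thus $(2+\alpha)m_1\le\mu m_2$, and symmetrically $(2+\alpha)m_2\le\mu m_1$. It follows that

$$
m_1=m_2=0\qquad\text{or}\qquad\mu\ge2+\alpha. \tag{17}
$$

If $S_1$ spans $\mathbb R^3$, then $m_1>0$, and the equation $\dot x_3=-x_3$ forces $\alpha\le1$. For $\alpha>0$ we then get

$$
\frac{\ln\mu}{\alpha}\ge\frac{\ln(2+\alpha)}{\alpha}\ge\ln3.
$$

This completes (b).

*Step 3: no invariant subspace for $c\ne0$.* A nontrivial invariant subspace of $\mathbb R^3$ would give a common real right or left eigenvector.

A right eigenvector of $A_1$ has a nonzero first entry, whereas $A_2$ has a zero first row. A common one must therefore lie in $\ker A_2$, which is spanned by $(-2,1,1)^\top$. This vector is not an eigenvector of $A_1$.

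A left eigenvector of $A_1$ has a nonzero third entry. A common one must therefore belong to the eigenvalue $-1$ of $A_2$, and be a multiple of $(1,-1,3)$. This is not a left eigenvector of $A_1$.

*Step 4: instability.* Let $c\ne0$ and $\tau<\ln3$. We verify (A1) and (A2) with $\lambda=0$. Mode 1 is not controllable, so Step 3 gives (A2).

A nontrivial $(a,e^{a\tau})$-family with $a>0$ would span $\mathbb R^3$, by Proposition 2 and Step 3. Step 2 would then give $\tau\ge\ln3$.

For $a=0$, (17) gives $x_1=x_2=0$ on $S_1$. Along a solution of mode 1 in $S_1$, we then have $cx_3=-u$. So $x_3$ is piecewise constant and satisfies $\dot x_3=-x_3$, which forces $x_3=0$. The family is trivial.

Proposition 6 now gives the instability claim in (c), and $\tau^*\ge\ln3$.

*Step 5: a matching certificate.* Let $\alpha\in(0,1)$ and let $\eta>0$ be small. Put

$$
\nu=\frac{2+\alpha}{1-(2+\alpha)\eta},\qquad\beta=\frac{1-\alpha}{1+\eta\nu},\qquad s=x_1+\eta x_2.
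$$

In mode 1, take

$$
V_1=\max\big\{|s|,\ |x_2|/\nu,\ \beta|x_3|\big\},\qquad
u=-cx_3-\frac{(1-2\eta)x_2+(2+\alpha)s}{\eta}.
$$

In mode 2, exchange $x_1$ and $x_2$ and omit the term $-cx_3$.

In mode 1, $\dot s=-\alpha s$. Where $|x_2|/\nu=V_1$, we have $|s|\le|x_2|/\nu$, which gives $\frac{d}{dt}|x_2|\le-\alpha|x_2|$. The corresponding inequalities hold in mode 2. The third term decays at rate $1$ in mode 1. Where it attains the maximum in mode 2, we have $|x_2|\le(1-\alpha)|x_3|$, so it decays at rate at least $\alpha$.

Thus (L1) holds, and (L2) holds with $\mu=\nu+\eta(1+\eta\nu)$. Letting $\eta\to0$ and then $\alpha\to1$ gives $\tau^*\le\ln3$. ∎

**Remark 3.** For $c\ne0$, the continuous-time feedback creates a cascade by canceling the term $cx_3$. A zero-order hold cannot cancel it exactly, and a long enough burst of switches amplifies the remainder. For $\tau<\ln 3$, the sampling rate needed by any controller therefore tends to infinity with the chatter bound. The example also shows that $\tau^*$ is neither continuous in the plant data nor invariant under continuous-time state feedback.

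## 6. Conclusion

For switched linear plants with known mode, we have characterized the least average dwell-time attainable by zero-order-hold controllers whose minimal inter-sampling time and decay rate are independent of the chatter bound. Static mode-dependent feedback is optimal in this class, and multiple Lyapunov norms on the stages of a cascade give a necessary and sufficient condition. With a continuously measured output, control and estimation separate.

Formula (6) is an exact characterization, but we have not given an algorithm for evaluating it. The results also do not cover sampled outputs, unknown switching signals, or global stabilization of nonlinear plants. A further question is how fast the sampling rate must grow with the chatter bound when the average dwell-time lies between the continuous-time and sampled-data thresholds.
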